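# A Condition Number Barrier for Randomly Started Tensor Train ALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber, Schneider and Wolf observed that their randomized TT-SVD nearly coincides with one half-sweep of the alternating least squares (ALS) algorithm from a random start. They suggested that their error bounds might extend to general objective functionals. We show how far such an extension can go. For every $\kappa>1$, mode size two, large order $d$ and any rank $d\le s\le 2^{c(\kappa)d}$, we construct a positive definite system with condition number at most $\kappa$ and a solution of rank one. On this system, rank $s$ ALS started from Gaussian components is permanently trapped near a spurious local minimum with probability at least $1-1/s$. For rank one solutions, ranks $s\ge d^2$ and mode sizes $n\ge16s$, we prove a matching convergence theorem. In that regime the critical condition number is $1+\Theta(\sqrt{\log d/d})$.

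## 1 Introduction

The tensor train (TT) format [2] makes it possible to treat linear systems with exponentially many unknowns, provided that the solution has low rank. A basic solver is the ALS algorithm [3], which minimizes the energy over one component tensor at a time. Its standard convergence theory is local [4], whereas in practice it is often started from a random tensor of generous rank.

Huber, Schneider and Wolf [1] proposed a way to close this gap. They proved a stochastic error bound for a randomized TT-SVD. They also noted that, for the functional $\|x-f\|^2$, the first half-sweep of ALS is the same algorithm with random tensor trains in place of Gaussian tensors. Section 4 of [1] asks for error bounds for this half-sweep, both for low rank approximation and for more general functionals. On the first question there has been much progress. Cazeaux, Dupuy and Figueroa Justiniano [5] show that Gaussian tensor trains of rank linear in the order $d$ are subspace embeddings, and they derive quasi-optimal rounding bounds for stacks of such tensor trains.

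This work concerns the second question, for the simplest generalization

$$J(x)=\langle x-f,A(x-f)\rangle ,$$

where $A$ is symmetric positive definite with condition number $\kappa$. If $f$ has rank one and $\kappa=1$, the first half-sweep is almost surely exact. One may therefore expect that for $\kappa=1.01$, given enough oversampling, it is at least a good starting point for further sweeps.

We show that this is false. For every fixed $\kappa>1$ and large $d$, there are problems with a rank one solution on which ALS almost always ends up farther from $f$ than the zero tensor is, and stays there. This holds for mode size two and for every rank $s$ between $d$ and $2^{c(\kappa)d}$, with an operator depending on $s$. If the mode size $n$ is at least $s$, then $\kappa-1$ can be as small as $C\sqrt{\log d/d}$. This order cannot be improved: for rank one solutions, $s\ge d^2$, $n\ge 16s$ and $\kappa-1\le c\sqrt{\log d/d}$, we prove linear convergence to $f$ with high probability.

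The closest earlier results concern the existence of bad local minima. For positive semidefinite matrices, Zhang [6] showed that a search rank at least the true rank, and above $(\kappa-1)^2/4$ times it, excludes them. We borrow from that line of work the idea of designing the operator around a prescribed spurious point. Chen, Li and Lu [7] found spurious local minima in tensor rings of exponentially large rank. For tree networks with unweighted error and a representable target, Furman et al. [8] exclude them among minimum norm parametrizations. Borovik et al. [9] observed trapping of ALS numerically for eigenvalue problems. The existence of a bad minimum does not imply that a random start finds it, and most of our proof is devoted to this step.

Section 2 describes the algorithm. Section 3 contains the construction and the lower bound, and Section 4 the matching convergence theorem. Section 5 lists what remains open.

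### 1.1 Tensor spaces and notation

We work in $(\mathbb R^n)^{\otimes d}$, $n\ge2$, with the Euclidean norm. The canonical basis of $\mathbb R^n$ is $e_0,\dots,e_{n-1}$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

Put $N_k=n^{d-k}$. The matricization $M_k(x)\in\mathbb R^{n^k\times N_k}$ separates the first $k$ modes from the others. For $z\in\mathbb R^{N_k}$ we write $x\circ z=M_k(x)z$. A tensor has TT-rank at most $s$ if all $M_k(x)$ have rank at most $s$. For an elementary tensor $v=v^1\otimes\dots\otimes v^d$ with unit factors, $v^{\le k}$ and $v^{>k}$ are the products of the first $k$ and of the remaining factors.

ALS is unaffected by scaling $A$. We therefore assume throughout that

$$A=A^T,\qquad \|A-I\|\le\delta\le\tfrac12,\qquad \|f\|=1,\qquad b=Af .$$

This corresponds to $\kappa\le(1+\delta)/(1-\delta)$.

## 2 The Alternating Least Squares Algorithm

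Rank $s$ ALS uses the ranks $s_k=\min(s,n^k,n^{d-k})$. It maintains nested left spaces $\mathcal L_k\subseteq\mathcal L_{k-1}\otimes\mathbb R^n$ and nested right spaces $\mathcal R_k\subseteq\mathbb R^n\otimes\mathcal R_{k+1}$ of dimension $s_k$, with $\mathcal L_0=\mathcal R_d=\mathbb R$.

> **Forward half-sweep.** For $k=1,\dots,d$:
>
> 1. Let $x_k$ minimize $J$ on the local space $\mathcal S_k=\mathcal L_{k-1}\otimes\mathbb R^n\otimes\mathcal R_k$.
> 2. If $k<d$, let $\mathcal L_k$ be an $s_k$-dimensional subspace of $\mathcal L_{k-1}\otimes\mathbb R^n$ containing the columns of $M_k(x_k)$.

The backward half-sweep is the mirror image, and the two alternate. If $M_k(x_k)$ is rank deficient, step 2 involves a choice. Our results hold for every choice. All elements of a local space have TT-rank at most $s$, and each iterate belongs to the next local space. In particular $J$ never increases.

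Let $P_k$ and $Q_k$ be the orthogonal projectors onto $\mathcal L_k$ and $\mathcal R_k$, acting as the identity on any other modes. The optimality condition for $x_k$ gives

$$P_{k-1}(Ax_k)\circ z=P_{k-1}\,b\circ z\quad(z\in\mathcal R_k),\qquad\|x_k\|\le2\|P_{k-1}Q_kb\|. \tag{1}$$

### 2.1 Random initial guess

Let the components $C_k\in\mathbb R^{s_{k-1}\times ns_k}$ have independent $\mathcal N(0,1/s_{k-1})$ entries, and set

$$G_d=1,\qquad G_k=C_{k+1}(I_n\otimes G_{k+1})\in\mathbb R^{s_k\times N_k}.$$

*Randomly started ALS* begins with a forward half-sweep in which $\mathcal R_k$ is the row space of $G_k$. Rescaling the components or right-orthogonalizing the initial tensor does not change these spaces.

The law of $G_k$ is invariant under orthogonal transformations of each mode. Hence the following two means are multiples of the identity, and their traces give

$$\mathbb E\,G_k^TG_k=I,\qquad \mathbb E\,Q_k=(s_k/N_k)\,I. \tag{2}$$

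## 3 A Lower Bound for Randomly Started ALS

During the first half-sweep, ALS sees $A$ through a random right space. Seen in this way, $A$ can act differently than it does on $f$. We use this to turn the left space away from $f$ by the angle $\arcsin\delta$, at many modes in succession. The right-hand side contains $s-1$ small decoy terms. They occupy the spare rank, so that the correct direction is discarded each time. At the end of this path we place a local minimum.

**Theorem 1 (Lower bound).** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $s\ge2$, $0<\delta\le\frac12$ and*

$$s\ \ge\ d\ \ge\ C\,\delta^{-2}\log(1/\delta)\,\lceil\log_ns\rceil. \tag{3}$$

*Then there are an elementary unit tensor $f$ and a symmetric operator $A$ with $\|A-I\|\le\delta$, which is a sum of at most $18s$ Kronecker products, such that:*

1. *On the tensors of TT-rank at most $s$, the functional $J$ has a strict local minimizer $x^*\ne f$.*
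2. *With probability at least $1-1/s$, every iterate $x$ of randomly started rank $s$ ALS, from the end of the first half-sweep on, satisfies*
$$\|x-x^*\|\le\frac1{8s^2}\qquad\text{and}\qquad\|x-f\|>\|f\|.$$

For $n=2$ and fixed $\delta$, condition (3) allows all ranks $d\le s\le2^{c(\delta)d}$. The proof occupies the rest of this section. We take $C$ large enough that (3) implies $\delta^2\ge100/s$. In particular $s\ge400$.

### 3.1 The construction

Put $\ell=\lceil\log_ns\rceil$, $\gamma=\sqrt{1-\delta^2}$ and $\tau=\delta^2/4$. Let $m$ be the smallest multiple of three with $a:=\gamma^{m/3}\le\tau/20$. Then $m=O(\delta^{-2}\log(1/\delta))$ and $a\ge\gamma\tau/20\ge\delta^2/100$, so

$$\gamma^m=a^3\ge s^{-3}. \tag{4}$$

Divide the modes into consecutive segments

$$\Lambda_0\ \ (\Theta_1\,F_1\,\Lambda_1)\ \cdots\ (\Theta_m\,F_m\,\Lambda_m)\ \ F_{m+1}\,\Lambda_{m+1}.$$

Each *label* $\Lambda_i$ has $\ell$ modes. Each $\Theta_i$ is a single *tilt mode*. Each *flag* $F_i$ has at least $L=c_2\ell$ modes, where the absolute constant $c_2$ is fixed in Lemma 4. By (3), such a division exists.

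On $\mathbb R^n$ define $X=e_0e_0^T-e_1e_1^T$ and

$$\varphi=\frac{\sqrt{1+\delta}\,e_0+\sqrt{1-\delta}\,e_1}{\sqrt2},\qquad u=\frac{\sqrt{1-\delta}\,e_0+\sqrt{1+\delta}\,e_1}{\sqrt2}.$$

Then $(I+\delta X)u=\gamma\varphi$ and $\langle u,\varphi\rangle=\gamma$. This is the classical extremal pair for the Kantorovich inequality.

For $j=0,\dots,s-1$, let $v_j$ be the elementary tensor with the following factors:

- On every label, they are the basis vectors spelling $j$ in base $n$, leading digit first.
- On every flag mode, the factor is $e_0$.
- On every tilt mode, the factor is $\varphi$ if $j=0$, and $e_{j\bmod2}$ otherwise.

The solution is $f=v_0$. Let $t$ be obtained from $f$ by replacing each $\varphi$ by $u$, and put $h=(s-1)^{-1/2}\sum_{j\ge1}v_j$. On any set of modes containing a label, the factors of $v_0,\dots,v_{s-1}$ are orthonormal. The same holds with $t$ in place of $v_0$.

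Cutting after $\Lambda_{m/3}$ and after $\Lambda_{2m/3}$ splits the modes into three parts. Denote the corresponding factors of $f$ and $t$ by $f_{[i]}$ and $t_{[i]}$, so that $\langle f_{[i]},t_{[i]}\rangle=a$. Set

$$r_{[i]}=f_{[i]}-a\,t_{[i]},\qquad r=r_{[1]}\otimes r_{[2]}\otimes r_{[3]},\qquad w=r-t+\frac{f-r}{\tau}.$$

Each $r_{[i]}$ has norm at most one and is orthogonal to the corresponding factors of $t,v_1,\dots,v_{s-1}$. Also $\langle r,f\rangle=\|r\|^2=(1-a^2)^3$, so $\|f-r\|^2\le3a^2\le\tau^2/100$. It follows that $\|w\|\le2$ and

$$\mu:=\langle w,f-\tau t\rangle=1+\tau-2a^3+(\tau^{-1}-1)\|f-r\|^2\in[1,\,1.07].$$

Put $\beta=\sqrt{\tau/\mu}\le\delta/2$. Let $\Pi_i$ project the modes of $F_i$ onto $e_0\otimes\dots\otimes e_0$, and let $X_i$ be $X$ acting on $\Theta_i$. The operator is

$$A=I+T+B,\qquad T=\delta\sum_{i=1}^m\Pi_1\cdots\Pi_{i-1}(I-\Pi_i)X_i,\qquad B=\beta\,(wh^T+hw^T).$$

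The projectors $\Pi_1\cdots\Pi_{i-1}(I-\Pi_i)$ and $\Pi_1\cdots\Pi_m$ have mutually orthogonal ranges, and the last range contains $f,t,r,w,h$. So $A$ is block diagonal. Since $w\perp h$, we have $\|B\|=\beta\|w\|\le\delta$, and therefore $\|A-I\|\le\delta$.

The tensor $w$ is a combination of eight elementary tensors. Hence $A$ has at most $1+2m+16(s-1)\le18s$ Kronecker terms. Finally $\langle w,f\rangle=\mu-\tau+a^3\ge15/16$, which gives

$$b=f+\beta\langle w,f\rangle h=\sum_{j=0}^{s-1}\sigma_jv_j,\qquad\sigma_0=1,\quad \frac1s\le\sigma_j\le\delta\ \ (j\ge1). \tag{5}$$

Note that the problem is easy by other means, since $f$ is the best rank one approximation of $b$.

### 3.2 The spurious minimum

Let $x^*=\tau t+\beta\mu h$. Using $\beta^2\mu=\tau$, we find $Ax^*=\tau(t+w)+\beta\langle w,f\rangle h$. That is,

$$b-Ax^*=(1-\tau)\,r. \tag{6}$$

**Lemma 1.** *Let $\rho_0=1/(8s^2)$. The tensor $x^*$ is a strict local minimizer of $J$ on the tensors of TT-rank at most $s$. If an ALS iterate is within $\rho_0/3$ of $x^*$, then it and all later iterates $x$ satisfy $\|x-x^*\|\le\rho_0$ and $\|x-f\|>1$.*

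*Proof.* Let $y$ have TT-rank at most $s$ and $\rho:=\|y-x^*\|\le\rho_0$. We first show that

$$|\langle r,y\rangle|\le s^2\rho^3. \tag{7}$$

Let $Y$ be the matricization of $y$ at the first of the two cuts. Let the columns of $U_1$ be the factors of $t,v_1,\dots,v_{s-1}$ on the first part. The nonzero singular values of $x^*$ at this cut are $\tau$ and $\beta\mu/\sqrt{s-1}$, both at least $2/s$. So all $s$ singular values of $U_1^TY$ are at least $1/s$.

Since $\operatorname{rank}Y\le s$, the rows of $U_1^TY$ span the row space of $Y$. Moreover $\|r_{[1]}^TY\|\le\rho$, because $r_{[1]}$ annihilates $x^*$. Thus $r_{[1]}^TY=p_1^TY$ for some $p_1$ in the range of $U_1$ with $\|p_1\|\le s\rho$. In the same way $r_{[3]}$ can be replaced by a vector $p_3$ with $\|p_3\|\le s\rho$. As $r_{[2]}$ also annihilates $x^*$,

$$\langle r,y\rangle=\langle p_1\otimes r_{[2]}\otimes p_3,\ y-x^*\rangle,$$

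which proves (7).

By (6), $J(y)-J(x^*)=\langle y-x^*,A(y-x^*)\rangle-2(1-\tau)\langle r,y\rangle$. Together with (7) this yields

$$\tfrac14\rho^2\le J(y)-J(x^*)\le\tfrac74\rho^2.$$

So $x^*$ is a strict local minimizer. An iterate within $\rho_0/3$ of $x^*$ has $J<J(x^*)+\rho_0^2/4$. Join the subsequent iterates by line segments. Each segment lies in a local space, and by convexity the same strict inequality holds along it. Hence this path never reaches distance $\rho_0$ from $x^*$.

Within that distance we have

$$\|x-f\|^2-1=\|x\|^2-2\langle x,f\rangle\ge(\delta/2-\rho_0)^2-2\tau a^3-2\rho_0>0.\qquad\square$$

### 3.3 The random right spaces

Until the end of Section 3, all spaces and iterates belong to the first half-sweep. For $\ell\le k\le d-\ell$ we have $s_k=s$. The space $\mathcal L_k$ is the full space for $k<\ell$, and $\mathcal R_k$ is the full space for $k>d-\ell$.

**Lemma 2.** *Almost surely, for all $\ell\le k\le d-\ell$, the $s\times s$ matrix $H_k$ with columns $G_kv_j^{>k}$ is invertible and $M_k(x_k)$ has rank $s$.*

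*Proof.* Every nested family of right spaces arises from some choice of components. The polynomial $\det H_k$ is nonzero for components that give $\mathcal R_k=\operatorname{span}_j v_j^{>k}$ throughout this range of $k$. Hence it is nonzero almost surely.

Next take components that give $\mathcal R_k=\operatorname{span}(t^{>k},v_1^{>k},\dots,v_{s-1}^{>k})$. We claim that then $x_k=x^*$ and $\mathcal L_k=\operatorname{span}(t^{\le k},v_1^{\le k},\dots,v_{s-1}^{\le k})$. By induction, $x^*\in\mathcal S_k$. Also $r\perp\mathcal S_k$, because of $r_{[1]}$ if $k$ lies after the first cut, and because of $r_{[3]}$ otherwise. The claim now follows from (6).

Put $Y_k=M_k(x_k)G_k^T$. As long as the preceding steps have full rank, $P_{k-1}$, $x_k$ and $\det(Y_k^TY_k)$ are rational functions of the components. They are defined at the point just exhibited, and the determinant is nonzero there. By induction on $k$, all these determinants are nonzero almost surely. $\square$

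So there are unique *dual vectors* $z_{k,j}\in\mathcal R_k$ with $\langle v_j^{>k},z_{k,j}\rangle=1$ that are orthogonal to all other $v_{j'}^{>k}$. Let $\Delta_{k,j}$ be the distance of column $j$ of $H_k$ from the span of the other columns. With $y_{k,j}$ denoting column $j$ of $H_k^{-T}$,

$$z_{k,j}=G_k^Ty_{k,j},\qquad\|y_{k,j}\|=1/\Delta_{k,j}. \tag{8}$$

**Lemma 3.** *There is an absolute integer $c_1\ge1$, independent of the flag lengths, such that with $K=s^{c_1}$ the following holds with probability at least $1-1/s$, for all $\ell\le k\le d-\ell$, all $j$ and all $1\le i\le m$.*

*(a) $\|Q_kb\|,\|Q_kh\|\le KN_k^{-1/2}$, $\ \|G_k\|\le KN_k^{1/2}$, and $\|M_k(w)G_k^T\|\le K$.*

*(b) If $k$ is the last mode of $F_i$, then $\Delta_{k,j}\ge1/K$.*

*(c) If $k\in\Lambda_{i-1}$, then $\Delta_{k,j}\ge3^{-|F_i|/2}/K$.*

*Proof.* There are at most $2s^2$ inequalities. It suffices to show that each fails with probability at most $s^{O(1)}K^{-1/2}$. For (a) this follows from (2) and Markov's inequality applied to squared Euclidean or Frobenius norms.

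Fix $k$ and $j$ as in (b) or (c). Let $p=v_j$, with one exception: in case (c) with $j=0$, replace the factor $\varphi$ at $\Theta_i$ by $e_0$. For $q\ge k$ define

$$I_q=\{j'\ne j:\ \langle v_{j'}^{\,l},p^{\,l}\rangle\ne0\ \text{ for all }k<l\le q\},\qquad\nu_q=s_q-|I_q|.$$

Let $\Delta_q'$ be the distance of $G_qv_j^{>q}$ from the span of the $G_qv_{j'}^{>q}$ with $j'\in I_q$. Then $\Delta'_k=\Delta_{k,j}$ and $\Delta_d'=1$. From the last mode of $\Lambda_i$ on, $I_q$ is empty. In particular $\nu_q\ge1$ for all $q$.

Condition on $G_{q+1}$. Choose a unit vector $y$ orthogonal to the $G_{q+1}v_{j'}^{>q+1}$ with $j'\in I_{q+1}$, such that $\langle y,G_{q+1}v_j^{>q+1}\rangle=\Delta'_{q+1}$. Put $\xi=p^{q+1}\otimes y$ and recall that

$$G_qv_{j'}^{>q}=C_{q+1}\big(v_{j'}^{q+1}\otimes G_{q+1}v_{j'}^{>q+1}\big).$$

For $j'\in I_q$ the bracket is orthogonal to $\xi$. For $j'=j$ its inner product with $\xi$ is $\theta_q\Delta'_{q+1}$. Here $\theta_q=1$, except for at most one $q$, where $\theta_q\ge2^{-1/2}$.

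Now condition also on $C_{q+1}(I-\xi\xi^T)$. This fixes the span defining $\Delta_q'$, which has codimension at least $\nu_q$, while $C_{q+1}\xi$ remains Gaussian. A noncentral chi variable stochastically dominates the central one. So $\Delta'_q$ conditionally dominates $\theta_q\Delta'_{q+1}\chi_{\nu_q}/\sqrt{s_q}$. The inequality $\Gamma(x+\frac34)\le x^{3/4}\Gamma(x)$, a consequence of log-convexity, gives

$$\mathbb E(\chi_\nu^2/\nu)^{-1/4}=\frac{(\nu/2)^{1/4}\,\Gamma(\nu/2-1/4)}{\Gamma(\nu/2)}\le1+\frac1\nu .$$

Therefore

$$\mathbb E\,\Delta_{k,j}^{-1/2}\le2\prod_{q=k}^{d-1}\Big(\frac{s_q}{\nu_q}\Big)^{1/4}\Big(1+\frac1{\nu_q}\Big). \tag{9}$$

It remains to bound the $\nu_q$. A non-leading digit completes at least one full period among $0,\dots,s-1$, so it takes any given value at most $2s/3$ times. In case (c), at most $s/2$ of the other indices survive the mode $\Theta_i$. In case (b), mode $k+2$ is a non-leading digit unless $\ell=1$. In case (c), mode $k+1$ is a non-leading digit or is $\Theta_i$. In both cases $\nu_q\ge s_q/3$ for $q\ge k+2$. Consequently

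$$\sum_q1/\nu_q\le2+3d/s+1\le6.$$

The number of $q$ with $\nu_q<s_q$ is at most $\ell$ in case (b), and at most $2\ell+|F_i|$ in case (c). Since $3^\ell\le3s^2$, the right side of (9) is at most $s^{O(1)}$ and $s^{O(1)}3^{|F_i|/4}$ respectively. Markov's inequality completes the proof. $\square$

### 3.4 The first half-sweep

Assume the conclusions of Lemmas 2 and 3. The rest of the argument is deterministic. Put $\psi_k=P_kf^{\le k}$ and $\varepsilon=s^{-12}$.

**Lemma 4.** *Let $c_2=20c_1+70$. For $\ell\le k\le d-\ell$ and $j\ge1$,*

$$\operatorname{dist}(P_{k-1}v_j^{\le k},\mathcal L_k)\le\varepsilon,\qquad\operatorname{dist}(\psi_{k-1}\otimes t^k,\mathcal L_k)\le\varepsilon.$$

*Proof.* Write $z_j=z_{k,j}$. By (1), (5) and Lemma 3(a), for all $j\ge0$,

$$P_{k-1}(Ax_k)\circ z_j=\sigma_jP_{k-1}v_j^{\le k},\qquad\|x_k\|\le2KN_k^{-1/2}. \tag{10}$$

Except at tilt modes, $\psi_{k-1}\otimes t^k=P_{k-1}v_0^{\le k}$.

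*Flag modes.* The projector onto $e_0$ in mode $k$ commutes with $A$, preserves $\mathcal S_k$ and fixes $b$. By uniqueness of the minimizer it fixes $x_k$. Lemma 2 then gives $\mathcal L_k=\mathcal L_{k-1}\otimes e_0$, so both distances vanish. It also follows that $\Pi_ix_k=x_k$ for every $k$ after $F_i$.

*Label modes, $k\in\Lambda_i$ with $i\le m$.* Since $\Pi_1,\dots,\Pi_i$ fix $x_k$, the operator $T$ agrees on $x_k$ with an operator acting only on modes after $k$. Hence $((I+T)x_k)\circ z_j\in\mathcal L_k$. By (10), the distances are at most $s\max_j\|(Bx_k)\circ z_j\|$, where

$$(Bx_k)\circ z_j=\beta\langle h,x_k\rangle\,w\circ z_j+\beta\langle w,x_k\rangle\,h\circ z_j.$$

Here $\|h\circ z_j\|\le1$, and

$$|\langle w,x_k\rangle|\le4KN_k^{-1/2},\qquad|\langle h,x_k\rangle|\le\|Q_kh\|\,\|x_k\|\le2K^2N_k^{-1}.$$

If $i<m$, then (8), Lemma 3 and $\sqrt3<2^{4/5}$ give

$$\|w\circ z_j\|\le K^23^{|F_{i+1}|/2}\le K^2N_k^{4/5}.$$

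If $i=m$, then $w$ has the factor $v_0^{>k}$, so $\|w\circ z_j\|\le2$. Since $N_k\ge n^L$, the distances are at most $6sK^4n^{-L/5}$.

*Tilt modes, $k=\Theta_i$.* Put $y=Ax_k-(I+\delta X_i)x_k$, so that $\|y\|\le\|x_k\|$. Since $\Pi_1,\dots,\Pi_{i-1}$ fix $x_k$, the definition of $A$ shows that $(I-\Pi_i)y=0$. Thus $y\circ z_j=y\circ\Pi_iz_j$.

Let $k'$ be the last mode of $F_i$, and write $\Pi_iz_j=e_0\otimes\dots\otimes e_0\otimes z'$. By nestedness $z'\in\mathcal R_{k'}$. All the tensors $v_{j'}$ have the factor $e_0$ throughout $F_i$, so $z'$ satisfies the equations defining $z_{k',j}$. Hence $z'=z_{k',j}$. By (8) and Lemma 3, $\|z'\|\le K^2N_{k'}^{1/2}$, and so

$$\|y\circ z_j\|\le2K^3n^{-L/2}.$$

Equation (10) now reads

$$x_k\circ z_j=(I+\delta X_i)^{-1}\big(\sigma_jP_{k-1}v_j^{\le k}-P_{k-1}\,y\circ z_j\big),$$

and the left side lies in $\mathcal L_k$. The inverse has norm at most two. For $j\ge1$ it multiplies $P_{k-1}v_j^{\le k}$ by $(1\pm\delta)^{-1}$. For $j=0$ it maps $\psi_{k-1}\otimes\varphi$ to $\gamma^{-1}\psi_{k-1}\otimes u$. So the distances are at most $6sK^3n^{-L/2}$.

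Since $n^L\ge s^{c_2}$, both bounds are at most $\varepsilon$. $\square$

*Proof of Theorem 1.* We use the following observation twice. Suppose $q_0,\dots,q_{s-1}\in\mathcal L_k$ are each within $1/(2\sqrt s)$ of the corresponding member of an orthonormal family. Then they form a basis of $\mathcal L_k$ with smallest singular value at least $\frac12$, so for all $y$,

$$\|P_ky\|\le2\sqrt s\,\max_j|\langle q_j,y\rangle|. \tag{11}$$

Summing the first bound of Lemma 4 gives

$$\operatorname{dist}(v_j^{\le k},\mathcal L_k)\le s\varepsilon\qquad(j\ge1,\ k\le d-\ell). \tag{12}$$

Let $\omega_k=\langle f^{\le k},t^{\le k}\rangle$, which is at least $s^{-3}$ by (4). We show by induction that

$$\|\psi_k-\omega_kt^{\le k}\|\le ks^{-9}\qquad(k\le d-\ell). \tag{13}$$

For $k<\ell$ the left side is zero. In general $\psi_k=P_k(\psi_{k-1}\otimes f^k)$. At a flag or label mode, Lemma 4 shows that the error grows by at most $\varepsilon$.

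At a tilt mode write $\varphi=\gamma u+\delta u'$ with a unit vector $u'\perp u$. Then $\omega_k=\gamma\omega_{k-1}$ and

$$\psi_k=\gamma P_k(\psi_{k-1}\otimes u)+\delta P_ky,\qquad y=\psi_{k-1}\otimes u'.$$

The first term is within $\varepsilon$ of $\gamma\psi_{k-1}\otimes u$. For the second, take

$$q_0=P_k(\psi_{k-1}\otimes u)/\|\psi_{k-1}\|,\qquad q_j=P_kv_j^{\le k}\quad(j\ge1).$$

By the induction hypothesis, Lemma 4 and (12), these vectors are within $3s^{-5}$ of $t^{\le k},v_1^{\le k},\dots,v_{s-1}^{\le k}$. Since $u\perp u'$, Lemma 4 gives $|\langle q_0,y\rangle|\le\varepsilon$. Since $v_j^{\le k-1}\perp f^{\le k-1}$, two applications of (12) give

$$|\langle q_j,y\rangle|\le s\varepsilon+|\langle P_{k-1}v_j^{\le k-1},f^{\le k-1}\rangle|\le2s\varepsilon.$$

By (11), the error grows by at most $\varepsilon+4s^{3/2}\varepsilon\le s^{-9}$. This proves (13).

Now let $k=d-\ell$ and $P=P_k$. By (12) and (13), each of $t^{\le k},v_1^{\le k},\dots,v_{s-1}^{\le k}$ is within $s^{-5}$ of $\mathcal L_k$, and $\|x^*-Px^*\|\le s^{-5}$. We have $r=r'\otimes f^{>k}$, with $r'$ orthogonal to all of these vectors. Applying (11) to their projections gives $\|Pr\|\le2s^{-9/2}$.

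The next local space is the whole range of $P$. By (6), the next iterate $x$ satisfies

$$PA(x-Px^*)=PA(x^*-Px^*)+(1-\tau)Pr.$$

Hence $\|x-x^*\|\le4\|x^*-Px^*\|+2\|Pr\|\le8s^{-9/2}\le\rho_0/3$. Lemma 1 completes the proof. $\square$

## 4 Convergence below the Threshold

For $n\ge s$, Theorem 1 applies as soon as $\delta^2$ exceeds a constant times $\log d/d$. We now show that this order is optimal for large ranks and mode sizes.

**Theorem 2 (Convergence).** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, $s\ge d^2$ and $n\ge16s$. Let $f$ be an elementary unit tensor, and let $A$ be symmetric with $\|A-I\|\le\delta$, where $\delta^2\le\log d/(600d)$. With probability at least $1-d^{-1/2}$, every half-sweep of randomly started rank $s$ ALS after the first multiplies $J$ by at most $d^{-1/4}\log d\le\frac12$. In particular the iterates then converge to $f$.*

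*Proof.* Put $E=A-I$ and $g=Ef$, so that $\|g\|\le\delta$. Within a forward half-sweep, the operators $D_k=P_{k-1}-P_k$, $1\le k<d$, are projectors with mutually orthogonal ranges, and $D_kx_k=0$.

*Step 1: the initial guess.* Condition on $G_{k+1}$ and diagonalize $G_{k+1}G_{k+1}^T$. This writes $G_kG_k^T$ as a positive combination of at most $s$ matrices $WW^T$, with $W\in\mathbb R^{s\times n}$ standard Gaussian. By [10, Theorem II.13], the singular values of such a $W$ lie in $[\sqrt n-2\sqrt s,\sqrt n+2\sqrt s]$ with probability at least $1-2e^{-s/2}$.

Next, for decreasing $k$ the numbers $\|G_kf^{>k}\|^2$ are partial products of independent $\chi_s^2/s$ variables. They form a martingale with mean one and variance at most $(1+2/s)^d-1\le4/d$. Apply the maximal inequality. Except with probability $2dse^{-s/2}+16/d$, we obtain

$$\sigma_{\max}(G_k)\le3\sigma_{\min}(G_k),\qquad\|G_kf^{>k}\|^2\ge\tfrac12\qquad(1\le k<d). \tag{14}$$

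For fixed $k$ write $v=f^{>k}$ and $\zeta_k=(I-vv^T)G_k^TG_kv$. We claim that

$$\mathbb E\,\zeta_k\zeta_k^T\preceq(4d/s)\,I. \tag{15}$$

By orthogonal invariance we may assume $f=e_0^{\otimes d}$. The coordinates of $\zeta_k$ are then $\langle G_ky,G_kv\rangle$ for canonical basis tensors $y\ne v$. Distinct coordinates are uncorrelated: in a mode where the two basis tensors differ, change the sign of the component slice belonging to a nonzero index.

For fixed $y$ and $q\ge k$, let

$$p_q=\mathbb E\,\|G_qy^{>q}\|^2\|G_qf^{>q}\|^2,\qquad c_q=\mathbb E\,\langle G_qy^{>q},G_qf^{>q}\rangle^2\le p_q.$$

If $y$ has the factor $e_0$ in mode $q$, the Gaussian fourth moments give

$$p_{q-1}=p_q+2c_q/s,\qquad c_{q-1}=c_q+(p_q+c_q)/s.$$

Otherwise $p_{q-1}=p_q$ and $c_{q-1}=p_q/s$. Thus $p_q\le(1+2/s)^d\le2$. The second case occurs at least once, so $c_k\le4d/s$. This proves (15).

By (2) and (15), the variable

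$$Z=\sum_{k<d}\big(72\delta^2\|M_k(g)G_k^T\|_F^2+4\|g\circ\zeta_k\|^2\big)$$

has mean at most $72d\delta^4+16\delta^2=O(\log^2d/d)$. So for large $d$, both (14) and $Z\le d^{-1/3}$ hold with probability at least $1-d^{-1/2}$. We assume this event from now on.

*Step 2: the first half-sweep.* Let $\alpha_k=\|P_kf\|$. Use (1) with

$$z=\frac{G_k^TG_kv}{\|G_kv\|^2}=v+\frac{\zeta_k}{\|G_kv\|^2},$$

and apply $D_k$. This gives $D_kf^{\le k}=D_k(Ex_k)\circ z-D_k\,g\circ z$.

We have $\|z\|\le\sigma_{\max}(G_k)/\|G_kv\|$. The norm bound in (1) gives

$$\|x_k\|\le2\big(\alpha_{k-1}\|G_kv\|+\|M_k(g)G_k^T\|_F\big)/\sigma_{\min}(G_k).$$

With (14) it follows that $\|D_kf\|\le6\delta\alpha_{k-1}+\epsilon_k$, where

$$\epsilon_k=6\sqrt2\,\delta\|M_k(g)G_k^T\|_F+2\|g\circ\zeta_k\|+\|D_kg\|.$$

Orthogonality of the $D_k$ gives $\sum_k\epsilon_k^2\le3(Z+\delta^2)$. Moreover

$$\alpha_k^2=\alpha_{k-1}^2-\|D_kf\|^2\ge(1-72\delta^2)\alpha_{k-1}^2-2\epsilon_k^2.$$

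Hence, for large $d$,

$$\alpha_{d-1}^2\ge e^{-144d\delta^2}-6(Z+\delta^2)\ge\tfrac12d^{-1/4}.$$

If $S$ is the projector onto a local space, the minimizer $x$ on that space satisfies

$$\frac{\|Sb\|^2}{1+\delta}\le J(0)-J(x)\le\frac{\|Sb\|^2}{1-\delta}.$$

The middle term never decreases, and $\|b-f\|\le\delta$. Comparing with the last step of the first half-sweep, where $S=P_{d-1}$, we see that all later local spaces satisfy

$$\|Sf\|\ge\sqrt{\tfrac{1-\delta}{1+\delta}}\,(\alpha_{d-1}-\delta)-\delta\ge\alpha:=\tfrac13d^{-1/8}. \tag{16}$$

*Step 3: later half-sweeps.* By symmetry, consider a forward half-sweep with iterates $x_1,\dots,x_d$. Optimality and $D_kx_k=0$ give $D_kQ_kf=-D_kQ_kE(f-x_k)$. As $f$ is elementary, (16) gives $\|D_kQ_kf\|=\|D_kf\|\,\|Q_kf\|\ge\alpha\|D_kf\|$. Therefore

$$\alpha^2\|f-P_{d-1}f\|^2\le\sum_{k<d}\|D_kE(f-x_k)\|^2. \tag{17}$$

The increments $y_k=x_k-x_{k-1}$ satisfy $\langle y_k,Ay_k\rangle=J(x_{k-1})-J(x_k)$. So $\sum_k\|y_k\|^2$ and each $\|f-x_k\|^2$ are at most $2J(x_1)$.

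Split $\{1,\dots,d-1\}$ into at most $M=\lceil\sqrt d\rceil$ intervals of length at most $M$. On an interval $[p,q]$,

$$\sum_{k=p}^qD_kE(f-x_k)=(P_{p-1}-P_q)E(f-x_p)-\sum_{i=p+1}^q(P_{i-1}-P_q)Ey_i.$$

The terms on the left are orthogonal. Their squared norms therefore sum to at most

$$2\delta^2\|f-x_p\|^2+2\delta^2M\sum_{i=p+1}^q\|y_i\|^2.$$

Summing over the intervals bounds the right side of (17) by $8\delta^2MJ(x_1)$. Since $P_{d-1}f\in\mathcal S_d$, we conclude that

$$J(x_d)\le\tfrac32\|f-P_{d-1}f\|^2\le12\delta^2M\alpha^{-2}J(x_1)\le d^{-1/4}\log d\cdot J(x_1).\qquad\square$$

For $\delta\le\frac12$, the number $(1+\delta)/(1-\delta)-1$ lies between $2\delta$ and $4\delta$. The two theorems therefore combine as follows.

**Corollary (Critical condition number).** *There are absolute constants $c,C'>0$ such that for large $d$, $s\ge d^2$ and $n\ge16s$, the following holds for symmetric positive definite systems with a rank one solution.*

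1. *For every such system with $\kappa\le1+c\sqrt{\log d/d}$, randomly started rank $s$ ALS converges to the solution with probability at least $1-d^{-1/2}$.*
2. *For some such system with $\kappa\le1+C'\sqrt{\log d/d}$, it converges to the solution with probability at most $1/s$.*

## 5 Conclusions and Outlook

The analogy between the randomized TT-SVD and ALS does not give guarantees for quadratic functionals that are uniform in the order, at any fixed condition number above one. The first half-sweep can lose a factor $\sqrt{1-\delta^2}$ of its overlap with the solution again and again, and oversampling up to an exponential rank does not prevent this. For rank one solutions and large ranks and mode sizes, the admissible value of $\kappa-1$ is exactly of order $\sqrt{\log d/d}$.

Several questions remain. For mode size two and polynomial ranks $s\ge d$, Theorem 1 gives failure at $\kappa-1=O(\log d/\sqrt d)$, but we have no matching convergence theorem there. Our operator has $O(s)$ Kronecker terms, so a positive result is still possible when $s$ greatly exceeds the rank of $A$.

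Finally, the lower bound concerns one-site ALS with fixed ranks in exact arithmetic. It does not apply to methods that enrich the spaces by residuals, for which Dolgov and Savostyanov [11] proved geometric convergence. Whether two-site DMRG with truncation to rank $s$ can be misled in the same way is open.
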